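# On the irregularity of dynamic user equilibria with constant demands and affine delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Marcotte proved that the link delay model with affine delays has a route choice equilibrium with square-integrable path flows. We show that, when there are many origin-destination pairs, little more can be said about these flows, even if the network is acyclic and every demand is constant. For each $s\in(0,1)$ we construct a network, and an open set of positive data, for which the equilibrium is unique and cannot be approximated in $L^1$ by step functions with $N$ pieces at a rate better than $N^{-s}$. On one fixed network, with specially chosen data and some constant delays, the approximation of the path flows can be made arbitrarily slow. The explicit examples carry over to the point queue model.

---

In the link delay model of Friesz et al. [4], the time needed to cross a link depends on the number of vehicles found on it at entry. Zhu and Marcotte [14] proved that a route choice equilibrium exists under a strong FIFO condition, and that affine delays satisfy this condition. Their demands are Lipschitz continuous, but their equilibrium comes from a weak compactness argument and is only known to be bounded and measurable. Later work widened the class of link models [10], removed the bounds on departure rates from the continuity theory [5], and treated point queues with several origin-destination (OD) pairs [2]. It does not make the equilibrium any more regular.

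Regularity matters in practice, because numerical methods represent flows by step functions and travel times by piecewise affine functions. The cases that are well understood are encouraging. For point queues with one OD pair and constant demand, equilibria are built from phases on which the flows are constant [2] [9] [11]. With tolls there may be infinitely many such phases [12]. For departure time choice on a single road in a hydrodynamic model, the equilibrium departure rate is generically discontinuous, but obeys a one-sided Lipschitz bound [1]. For several OD pairs, Iryo [7] showed that mutual interference can destroy uniqueness, and Sering [13] left the structure of the equilibrium flow rates open. We know of no published example in which constant demands force flows that are irregular on every time interval.

We prove three results. In each, the network is acyclic, the delays are affine and nondecreasing, and the demands are constant. There are many OD pairs, and each has at most two paths.

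- There is an instance with rational data whose unique equilibrium has a path flow with a dense set of jumps and infinite variation on every interval (Corollary 3.1).
- For every $s\in(0,1)$ there is a network on which approximation with $N$ pieces leaves an error of order at least $N^{-s}$ in a flow, and at least $N^{-1-s}$ in an OD travel time. This holds on an open set of instances with strictly increasing delays, each with a unique equilibrium (Theorem 4.1). The network grows as $s$ decreases.
- On one fixed network, specially chosen data make the approximation of every equilibrium slower than any prescribed rate (Theorem 5.1). Hence no Banach space compactly embedded in $L^1$ can replace $L^2$ as the space of path flows in the existence theorem.

The main construction is a subnetwork in which route choice applies an exact linear map to the graph of a cumulative flow. A loop of such subnetworks forces this graph to consist of affine copies of itself. Self-affine curves are classical [3] [6], as is the small divisor phenomenon used for the third result. Our contribution is to force them on a traffic equilibrium.

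Section 1 recalls the model, and Section 2 develops the subnetworks. Section 3 gives the explicit equilibrium. Section 4 proves the lower bounds and their stability, Section 5 treats the fixed network, and Section 6 treats point queues.

## 1 Formulation of the model

Consider a finite directed network, initially empty. Each OD pair $r$ has a constant demand $Q_r>0$ over the period $[0,1]$, and may use the set $P_r$ of all paths from its origin to its destination. The feasible set $\Lambda$ consists of the measurable departure rates $h=(h_p)$ with $h_p\ge0$ and $\sum_{p\in P_r}h_p=Q_r$ almost everywhere (a.e.).

A vehicle that enters link $a$ at time $t$ leaves it at time

$$\tau_a(t)=t+\beta_a+\alpha_ax_a(t),\qquad \alpha_a\ge0,\quad\beta_a>0, \tag{1}$$

where $x_a(t)$ is the number of vehicles on the link. An *instance* is a network together with data $(\alpha,\beta,Q)$. We write $S_p(\theta,h)$ for the travel time on path $p$ with departure time $\theta$.

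**Definition 1.1** *A vector $h\in\Lambda$ is an equilibrium if, for almost every $\theta$ and all paths $p,p'$ of the same OD pair, $S_p(\theta,h)>S_{p'}(\theta,h)$ implies $h_p(\theta)=0$. Equivalently,*

$$\langle S(h),\tilde h-h\rangle\ge0\qquad\forall\tilde h\in\Lambda. \tag{2}$$

We use the following facts from [14, Theorems 2.3, 3.1, 4.2 and 5.1]. In every instance, each $h\in\Lambda$ determines the link flows and travel times, strong FIFO holds, and the travel times are Lipschitz continuous in $\theta$. Moreover, an equilibrium exists.

**Definition 1.2** *For an integrable function $f$ on an interval, $E_N(f)$ is the infimum of $\|f-\sigma\|_{L^1}$ over all step functions $\sigma$ with at most $N$ pieces.*

The breakpoints are free, so a lower bound on $E_N$ applies to adaptive grids as well as to uniform ones.

## 2 Networks of cells

### 2.1 Designs

In all our examples, no vehicle leaves a link before the last one has entered it. It is convenient to describe this regime directly.

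**Definition 2.1** *A design is an acyclic network in which each pair $r$ is released at a constant rate $Q_r$ over its own period $[0,T_r]$, and in which*

$$\tau_a(t)=t+o_a+\alpha_aU_a(t). \tag{3}$$

*Here $U_a(t)$ is the number of vehicles that have entered $a$ by time $t$, the slope $\alpha_a$ is nonnegative, and the offset $o_a$ is any real number.*

A design is loaded link by link in topological order. Its equilibria are defined as before. Since $\tau_a'\ge1$, the order of vehicles is preserved.

**Lemma 2.1** *Every design can be turned into an instance by placing one new link before the origin of each pair. The equilibria correspond one to one, up to linear changes of the time and flow scales and an additive constant in the travel times of each pair. Rational data remain rational. Small perturbations of the instance correspond to small perturbations of the design.*

**Proof** Multiply all periods and offsets by a common factor, keeping the rates and slopes. This multiplies all times and vehicle counts by that factor, so we may assume that $T_r\ge1$ for every $r$.

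Give pair $r$ the demand $Q_rT_r$ over $[0,1]$, and a private first link with offset $0$ and slope $(T_r-1)/(Q_rT_r)$. The user departing at $\theta$ leaves this link at $T_r\theta$, which reproduces the required release.

All passage times, on all paths and for all feasible flows, now lie in some interval $(-L_0,L_0)$, and this remains true for nearby data. Assign to the nodes integers $\nu(v)$ that vanish at the new origins and increase along every link. For $a=(v,v')$ set

$$\beta_a=o_a+L(\nu(v')-\nu(v)),$$

where the integer $L$ is so large that every $\beta_a$ exceeds $2L_0$.

We claim that the passage times at $v$ under (1) are those under (3), increased by $L\nu(v)$. Suppose this holds at the tail of $a$. All entries into $a$ then occur within an interval shorter than $\beta_a$, so $x_a=U_a$ at each of them. The claim follows by induction in topological order, and it applies equally to nearby data. All paths of a pair are lengthened by the same constant, so the equilibria are unchanged. □

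We specify a design by listing *main links*, no two of which share a node, and one or two *routes* for each pair. A route is a sequence of main links. Each pair has its own origin and destination. Each route receives its own *connectors*: from the origin to its first main link, between consecutive main links, and from its last main link to the destination. Unless otherwise stated, offsets are zero and connectors have slope zero.

### 2.2 Cells and uniqueness

**Definition 2.2** *A cell consists of four main links, numbered $1$ to $4$, and of the following pairs:*

- *a choosing pair, with the two routes $(1,2)$ and $(3,4)$;*
- *two filler pairs, with the routes $(2)$ and $(4)$ respectively;*
- *some carrier pairs, each with one route, made of link $3$ followed by link $2$ of another cell.*

*At most one carrier pair leads from a given cell to another given cell. A cell may also have a spare carrier pair, whose route starts with link $3$ and meets no other link of any cell.*

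Connectors between links of cells run only from links $1$ and $3$ to links $2$ and $4$. A network of cells is therefore acyclic, and the listed routes are the only paths of their pairs.

We denote by $H(\theta)$ and $K(\theta)$ the cumulative departures of a choosing pair on its first and second routes. We denote by $G(\theta)$ the travel time on the first route minus that on the second.

**Proposition 2.1** *Assume that $0<\alpha_3<\alpha_1$ in every cell. Then a network of cells has at most one equilibrium, whatever its other slopes, offsets, rates and periods.*

**Proof** Consider two equilibria, the second marked by a tilde. Let $\Delta$ be the maximum over all cells of $\alpha_3\|H-\tilde H\|_\infty$.

Fix a cell, and let $k$ be the number of choosing users who have entered link $3$ by time $t$. It satisfies $k=K(t-o-\alpha k)$, where $o$ and $\alpha$ belong to the preceding connector and $K$ is extended by constants. If $k\ge\tilde k$, then

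$$k\le K(t-o-\alpha\tilde k)\le\tilde k+\|K-\tilde K\|_\infty .$$

By symmetry, $|k-\tilde k|\le\|K-\tilde K\|_\infty=\|H-\tilde H\|_\infty$. The carriers enter link $3$ at the same times in both equilibria. Hence each carrier vehicle reaches the next cell at times that differ by at most $\Delta$.

Now suppose that $\alpha_1(H-\tilde H)(\theta)>\Delta$ in some cell. The user departing at $\theta$ on the first route reaches link $2$ more than $\Delta$ later in the first equilibrium than in the second. This user is therefore preceded on link $2$ by at least as many carriers, fillers and choosing users, and arrives strictly later.

The arrival time on the second route is a fixed nondecreasing function of $K(\theta)$, and $K(\theta)<\tilde K(\theta)$. Thus $G(\theta)>\tilde G(\theta)$, so that $G(\theta)>0$ or $\tilde G(\theta)<0$. In both cases $H'(\theta)\le\tilde H'(\theta)$, for almost every such $\theta$.

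Since $H-\tilde H$ starts at zero, it can never exceed $\Delta/\alpha_1$. By symmetry, $\alpha_1\|H-\tilde H\|_\infty\le\Delta$ in every cell. As $\alpha_3<\alpha_1$, this forces $\Delta=0$. □

### 2.3 The linear map of a cell

A *stream of rate at most $\bar\rho$* is a Lipschitz curve $z=(t,c)^T$ on $[0,1]$ such that $z(0)=0$, $t'$ is bounded below by a positive constant, and $0\le c'\le\bar\rho\,t'$. It describes a flow of which $c(\xi)$ vehicles have passed by time $t(\xi)$.

**Definition 2.3** *A $2\times2$ matrix $M=(m_{ij})$ with positive entries is admissible if the number $\mu=-\det M/m_{22}$ satisfies*

$$0<\mu<1,\qquad \mu\,\frac{m_{21}}{m_{11}}<\frac{m_{11}}{m_{12}}. \tag{4}$$

**Proposition 2.2** *Let $M$ be admissible, and let the incoming carriers enter link $2$ of a cell as a stream $z$ of rate at most $\bar\rho$. The slopes, rates and periods of the cell can be chosen, depending only on $M$, $\bar\rho$ and $z(1)$, so that:*

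(i) *$0<\alpha_3<\alpha_1$ and $1/\alpha_3<m_{11}/(\mu m_{12})$;*

(ii) *the choosing pair has a feasible flow for which $G\equiv0$ and the outgoing carriers, taken together, leave link $3$ as the stream $Mz$.*

*If $M$ and $z(1)$ are rational, the data can be taken rational.*

**Proof** We work with linear forms in $(t,c)$, which are then evaluated along $z$. Write $(\bar t,\bar c)^T=M(t,c)^T$. With $\lambda=m_{12}/m_{22}$ we have $\bar t+\mu t=\lambda\bar c$.

By (4) we may choose $\kappa$ with $\mu m_{21}/m_{11}<\kappa<m_{11}/m_{12}$. For a large number $q$, define

$$\theta=\frac{\bar c}{q},\qquad H=\kappa(t-\theta),\qquad K=\frac\kappa\mu(\bar t-\theta)-\bar c. \tag{5}$$

Then $H+K=Q\theta$, where $Q=(\kappa\lambda/\mu-1)q-\kappa(1+1/\mu)$.

As $q\to\infty$, the form $H$ tends to $\kappa t$ and $K$ tends to $(\kappa/\mu)\bar t-\bar c$. Both coefficients of the latter are positive, because

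$$\frac\kappa\mu>\frac{m_{21}}{m_{11}}>\frac{m_{22}}{m_{12}}.$$

Hence, for large $q$,

$$H(1,\rho)>0\ \text{ for }0\le\rho\le\bar\rho,\qquad\text{and both coefficients of $K$ are positive.} \tag{6}$$

So $Q>0$, and $\theta$, $H$, $K$ increase along $z$. They describe a feasible flow for a choosing pair with rate $Q$ and period $[0,\theta(z(1))]$.

Release the outgoing carriers over the same period, at total rate $q$. Set $\alpha_1=1/\kappa$ and $\alpha_3=\mu/\kappa$, which gives (i). The exit times from links $1$ and $3$ are

$$\theta+\alpha_1H=t,\qquad \theta+\alpha_3(K+q\theta)=\bar t.$$

Thus $q\theta=\bar c$ carriers have left link $3$ by time $\bar t$, as required. Also, the user on the first route enters link $2$ at time $t$, behind $c$ incoming carriers.

It remains to equalize the two routes. The decomposition

$$\bar t=(m_{11}-\kappa m_{12})\,t+m_{12}(\kappa t+c)$$

has positive coefficients. For large $q$ and small $\epsilon>0$ there are therefore $k_1,k_2>0$ with

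$$\bar t+\epsilon K=k_1t+k_2(H+c). \tag{7}$$

Take $L>\max(1,1/k_1)$, $\alpha_2=Lk_2$ and $\alpha_4=L\epsilon$. Release the filler of link $2$ at rate $(Lk_1-1)/\alpha_2$ until time $t(1)$. Release that of link $4$ at rate $(L-1)/\alpha_4$ until time $\bar t(z(1))$. The two arrival times are then $L(k_1t+k_2(H+c))$ and $L(\bar t+\epsilon K)$, which agree by (7).

Finally, $\kappa$, $q$, $\epsilon$ and $L$ may be chosen rational. □

The map $(t,c)\mapsto(\theta,H)$ in (5) is invertible, since $t=\theta+H/\kappa$, $\bar c=q\theta$ and $m_{22}\ne0$.

## 3 A self-affine equilibrium

From now on, let

$$M=\begin{pmatrix}1/2&1/2\\2/3&1/3\end{pmatrix},\qquad e=\begin{pmatrix}1\\1\end{pmatrix},\qquad w=\begin{pmatrix}3\\-4\end{pmatrix},\qquad \ell=\tfrac17\,(4,\ 3).$$

Then $Me=e$, $Mw=-w/6$, $\ell e=1$ and $\ell w=0$. The matrix $M$ is admissible, with $\mu=1/2$ and $m_{11}/(\mu m_{12})=2$. Fix a rational $d\in(0,1/36]$ so small that, for $|\delta|\le d$, the matrix $M+\delta w\ell$ is admissible and has $m_{11}/(\mu m_{12})<3$.

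Let $n\ge3$, and let $d_0,\dots,d_{n-1}\in[-d,d]$ have sum zero. If $\xi\in[0,1)$ has digits $j_1,j_2,\dots$ in base $n$, put

$$f(\xi)=\sum_{k\ge0}36^{-k}d_{j_{k+1}},\qquad F(\xi)=\int_0^\xi f,\qquad z(\xi)=\xi e+F(\xi)w. \tag{8}$$

We have $|f|\le1/35$ and $F(1)=0$. Hence $z=(t,c)^T$ is a stream of rate at most $2$, and $z(1)=e$.

Set $M_j=M+d_jw\ell$, so that

$$M_jMe=e+d_jw,\qquad M_jMw=w/36. \tag{9}$$

Integrating the identity $f((j+\xi)/n)=d_j+f(\xi)/36$ gives

$$z\Big(\frac{j+\xi}n\Big)=z\Big(\frac jn\Big)+\frac1nM_jMz(\xi),\qquad 0\le\xi\le1. \tag{10}$$

The *reference design* has one cell called the hub and $n$ cells called spokes. They are given by Proposition 2.2 with $\bar\rho=4n$, as follows.

- The hub has input stream $z$ and matrix $\operatorname{diag}(1/n,(n+1)/n)\,M$. This matrix is admissible: $\mu=1/(2n)$, and the second condition in (4) reads $2(n+1)/(3n)<1$. The hub has $n+1$ carrier pairs of equal rate, one to each spoke and one spare.
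- Spoke $j$, for $0\le j<n$, has input stream $Mz/n$ and matrix $M_j$. Its only carrier pair leads to the hub, through a connector with offset $t(j/n)$.

The design has $O(n)$ links. Its data can be taken rational if the $d_j$ are.

**Theorem 3.1** *The reference design has exactly one equilibrium. In it, $G\equiv0$ in every cell, the carriers enter link $2$ of the hub as the stream $z$, and the spare carrier leaves link $3$ of the hub as the stream $Mz/n$.*

**Proof** Give every choosing pair the flow constructed in Proposition 2.2. These flows determine the loading of all links $1$ and $3$. Each carrier pair of the hub leaves link $3$ as the stream $Mz/n$, so every spoke receives the input for which it was built.

Spoke $j$ emits the stream $M_jMz/n$, which its connector delays by $t(j/n)$. By (10), these $n$ streams reach the hub one after another and together form $z$. So the hub also receives the input for which it was built.

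Hence $G\equiv0$ in every cell, and the flow is an equilibrium. It is unique by Proposition 2.1. □

**Corollary 3.1** *There is an instance with rational data, on an acyclic network with at most two paths per pair, whose unique equilibrium has a path flow with jumps on a dense subset of $[0,1]$ and infinite variation on every subinterval.*

**Proof** Take $n\ge36$ even and $d_j=(-1)^jd$. As a uniform limit of step functions, $f$ has one-sided limits everywhere. Its jump at $j/n$, for $0<j<n$, is

$$d_j-d_{j-1}+\frac{d_0-d_{n-1}}{35},$$

which exceeds $d$ in absolute value. By (8), the interior of each interval $[in^{-k},(i+1)n^{-k}]$ contains $n-1$ jumps of size at least $36^{-k}d$. Different values of $k$ give different points. The jumps are thus dense, and their sizes have infinite sum on every interval.

By (5), the flow on the first route of the hub at departure time $\theta(z(\xi))$ equals

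$$\frac{H(e+f(\xi)w)}{\theta(e+f(\xi)w)}.$$

The forms $H$ and $\theta$ are independent, and the denominator is positive for $|f|\le1/35$. This ratio is therefore a bi-Lipschitz function of $f(\xi)$. Since $\xi\mapsto\theta(z(\xi))$ is an increasing homeomorphism, the flow inherits both properties. Lemma 2.1 completes the proof. □

## 4 Lower bounds that survive perturbation

In this section $n\ge42$ is even and $d_j=(-1)^jd$. We perturb all rates, periods, offsets and slopes of the reference design, including the zero slopes of its connectors. Slopes are kept nonnegative. Every sufficiently close design has an equilibrium, by Lemma 2.1 and [14], and only one, by Proposition 2.1.

After perturbation, the streams that return to the hub may overlap or leave gaps, so (10) fails. We show that enough of it remains.

### 4.1 Persistence of the affine relations

For a given cell, let $C(t)$ be the number of carriers that have entered link $2$ by time $t$. If the choosing pair has period $[0,T]$, call $[\eta T,(1-\eta)T]$ its *$\eta$-core*.

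**Lemma 4.1** *As the data tend to those of the reference design, the cumulative flows and passage times at equilibrium converge uniformly to their reference values.*

**Proof** Rescale all periods to $[0,1]$, and take a sequence of designs tending to the reference design. The cumulative path flows are uniformly Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weakly.

The time at which a path reaches a link increases with the departure time, at a rate bounded away from zero. If these times converge uniformly, then so do the cumulative inflows of the link, and by (3) so do the exit times. By induction, all passage times converge uniformly to those of the limit flow.

Inequality (2) passes to the limit. The limit flow is thus the unique reference equilibrium, and the whole sequence converges. □

**Lemma 4.2** *Fix $\eta\in(0,1/2)$. In every design close enough to the reference design, the following hold in each cell for all $\theta$ in the $\eta$-core.*

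(i) *$G(\theta)=0$, and the travel time is an affine function of $(\theta,H(\theta))$ in which $H$ has a nonzero coefficient.*

(ii) *There is an invertible affine map $B$ with $B(\theta,H(\theta))=(t,C(t))$, where $t$ is the time at which the first route reaches link $2$.*

(iii) *For each carrier pair leading to another cell, there is an affine map $\bar B$ such that $\bar B(\theta,H(\theta))$ lies on the graph of the cumulative inflow of that pair into link $2$ of the other cell.*

*The maps $B$ and $\bar B$ converge to those of the reference design.*

**Proof** We work on the $\eta/2$-core. By Lemma 4.1, a choosing user enters link $3$ while all outgoing carriers are entering it, and enters links $2$ and $4$ while their fillers are entering them. Each of these flows contributes an affine function of the entry time to $U_a$. The user's own route contributes $H(\theta)$ or $K(\theta)=Q\theta-H(\theta)$.

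Consequently the time $t$ and all passage times on the second route are affine in $(\theta,H)$. The arrival time on the second route increases strictly with $K$. For each carrier pair, consider the vehicle that enters link $3$ together with this user. Its rank in its pair and its arrival time at the next cell are also affine in $(\theta,H)$. This gives (iii).

On the first route, the only term that is not affine is $\alpha_2C(t)$. Thus

$$G=\alpha_2\big(C(t)-\hat c\,\big), \tag{11}$$

where $\hat c$ is affine in $(\theta,H)$. Put $B=(t,\hat c)$. All coefficients depend continuously on the data. In the reference design, (7) shows that $B$ is the inverse of the map $(t,c)\mapsto(\theta,H)$ in (5). So $B$ is invertible, and it remains to prove that $G=0$.

A carrier pair that enters link $3$ at rate $u$ leaves it at a rate of at most $u/(1+\alpha_3u)<1/\alpha_3$. A connector can only lower this rate. By Proposition 2.2(i), $1/\alpha_3<2n$ in the hub and $1/\alpha_3<3$ in each spoke. Hence $0\le C'\le\bar\rho$ in every cell.

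On an interval where $G>0$, all users take the second route. The point $(t,\hat c)$ then moves with constant velocity, with $t$ increasing. In the reference design its direction annihilates the form $H$. This form decreases with $c$, so by (6) the direction has slope greater than $\bar\rho$.

On an interval where $G<0$, the direction annihilates $K$ instead, and by (6) it has negative slope. Both strict inequalities persist in nearby designs.

By (11), $|G|$ therefore decreases whenever it is nonzero, at a rate bounded away from zero uniformly in nearby designs. By Lemma 4.1, $G$ is uniformly small. It thus reaches zero before the $\eta$-core begins, and stays there throughout that core. □

Let $\Gamma$ be the graph of the function $C$ of the hub over the interval $[1/(2n),\,1-1/(2n)]$. Equip the plane with the maximum norm in the basis $(e,w)$.

**Proposition 4.1** *In every design close enough to the reference design, $\Gamma$ is not contained in a line, and there are invertible affine maps $A_1,\dots,A_{n-2}$ such that:*

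(i) *the sets $A_j\Gamma$ are disjoint subarcs of $\Gamma$;*

(ii) *each $A_j^{-1}$ has Lipschitz constant at most $40(n-2)$.*

**Proof** In the reference design, $\Gamma=z(J)$ for a compact interval $J\subset(0,1)$. It is not contained in a line, because $F$ is not affine on $J$. By Lemma 4.1, this remains true nearby.

Choose $\eta$ so that, in every cell of the reference design, the departure times corresponding to $\xi\in J$ lie in the interior of the $\eta$-core. We now apply Lemmas 4.1 and 4.2 to a nearby design.

The arc $\Gamma$ is traced during the $\eta$-core of the hub. The hub's map $\bar BB^{-1}$ towards spoke $j$ therefore sends it into the graph of the function $C$ of that spoke. The image is close to its reference position, so it is traced during the $\eta$-core of the spoke. The spoke's map $\bar BB^{-1}$ then sends it into the graph of the cumulative flow from that spoke into the hub.

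In the reference design, this last arc lies over a compact subinterval of the open interval with endpoints $t(j/n)$ and $t((j+1)/n)$. In a nearby design it is close to that position. Over it, the carriers of earlier spokes have all entered the hub, and those of later spokes have not begun to enter. A vertical translation therefore puts the arc on the graph of the hub's function $C$.

Let $A_j$ be the composite of these three maps. The images $A_j\Gamma$ are disjoint. For $1\le j\le n-2$ they lie in $\Gamma$, because the reference stream has $t'\ge32/35$. This proves (i).

The linear part of $A_j$ tends to $M_jM/n$. By (9), the inverse of this limit has the matrix

$$n\begin{pmatrix}1&0\\-36d_j&36\end{pmatrix}$$

in the basis $(e,w)$. Its norm is at most $37n<40(n-2)$, which proves (ii). □

### 4.2 Approximation of flows and travel times

**Theorem 4.1** *Let $0<s<1$. There is an instance with rational data, on an acyclic network with $O(40^{1/s})$ links and at most two paths per pair, together with a path $p$, such that the following holds. Every instance with sufficiently close data has exactly one equilibrium $h$, and there is a constant $c_0>0$ such that, for all $N\ge1$:*

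(i) *$E_N(h_p)\ge c_0N^{-s}$, and the same bound holds for the entry rate of a link with positive slope;*

(ii) *every piecewise affine function with at most $N$ pieces differs from the equilibrium travel time of the pair of $p$ by at least $c_0N^{-1-s}$ in the uniform norm.*

*In particular, these bounds hold on a nonempty open set of instances in which every delay is strictly increasing.*

**Proof** Let $n$ be the least even integer with $n-2\ge40^{1/s}$, and put $m=n-2$. Let $p$ be the first route of the hub. By Lemma 2.1, it suffices to treat designs close to the reference design. Below, $c_1,c_2,\dots$ are positive constants independent of $k$ and $N$.

Define the *width* of a plane set as the infimum of the numbers $\delta$ such that the set lies within distance $\delta$ of a line. By Proposition 4.1, $\Gamma$ has positive width, and the $m^k$ arcs $A_{j_1}\cdots A_{j_k}\Gamma$ are disjoint and have width at least $c_1(40m)^{-k}$.

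Apply the hub's map $B^{-1}$ to these arcs. We obtain $m^k$ disjoint intervals $I$ of departure times, all in the core, such that

$$\sup_I|H-\varphi|\ge c_2(40m)^{-k}\qquad\text{for every affine function }\varphi. \tag{12}$$

Given $N$, let $k$ be the least integer with $m^k\ge2N$. Then $m^k<2mN$ and $40^k\le(2mN)^s$. A function with at most $N$ pieces has no breakpoint in at least half of the intervals $I$.

If a step function $\sigma$ is constant on $I$, its primitives are affine there. So (12) gives $\int_I|h_p-\sigma|\ge c_2(40m)^{-k}$. Summing over these intervals, we get

$$E_N(h_p)\ge\tfrac12c_2\,40^{-k}\ge c_3N^{-s}.$$

The graph of the cumulative inflow into link $1$ of the hub is an invertible affine image of the graph of $H$. The same argument therefore applies to its entry rate. This proves (i).

By Lemma 4.2(i), inequality (12) also holds, with another constant, for the travel time in place of $H$. One interval without a breakpoint then gives an error of at least $c_4(40m)^{-k}\ge c_5N^{-1-s}$. This proves (ii). □

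Every Lipschitz function can be interpolated with $N$ pieces to within $O(1/N)$. By (ii), no better exponent holds for equilibrium travel times on all networks.

Similarly, averaging over $N$ equal intervals gives $E_N=O(N^{-\sigma})$ for functions in the Sobolev space $W^{\sigma,1}$, $0<\sigma<1$, and $E_N=O(1/N)$ for functions of bounded variation. The flows in (i) thus have unbounded variation and belong to no $W^{\sigma,1}$ with $\sigma>s$.

## 5 A fixed network with no rate of approximation

For path flows, a stronger conclusion holds if we give up stability under perturbation. We use two reference designs to produce a continuous, piecewise affine flow rate, and feed it into two links that are coupled by an irrational rotation.

Let $g$ be the function of period $1$ that equals $\frac14-|t-\frac12|$ on $[0,1]$. Its Fourier coefficients are $\hat g(k)=-1/(\pi k)^2$ for odd $k$, and zero for even $k$.

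**Lemma 5.1** *For every sequence of positive numbers $\varepsilon_N\to0$, there are an irrational $\omega\in(0,1)$ and a continuous function $y$ of period $1$ such that*

$$y(t+\omega)-y(t)=g(t) \tag{13}$$

*and $E_N(y)/\varepsilon_N\to\infty$, where $E_N$ is taken on $[0,1]$.*

**Proof** We construct $\omega$ from its partial quotients $b_i$. Its convergents $p_i/q_i$ are in lowest terms, and consecutive denominators are coprime. They satisfy (see [8])

$$q_{i+1}=b_{i+1}q_i+q_{i-1},\qquad \frac1{2q_{i+1}}<|q_i\omega-p_i|<\frac1{q_{i+1}}.$$

Choose $N_1<N_2<\cdots$ so that $\varepsilon_N\le4^{-l}$ for $N\ge N_l$. Take $b_{i+1}=1$, except at indices $i_1<i_2<\cdots$ chosen in turn as follows. The denominator $q_{i_l}$ must be odd and at least $4^lN_{l+1}$, and we then set $b_{i_l+1}=\lceil2^{-l}q_{i_l}\rceil$. The $q_i$ grow at least geometrically, so

$$\sum_i\Big(\frac{q_{i+1}}{q_i^2}+\frac{1+\log q_i}{q_i}\Big)<\infty. \tag{14}$$

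Write $\|\cdot\|$ for the distance to the nearest integer. We claim that $\sum_{k\ge1}1/(k^2\|k\omega\|)$ is finite. Consider the range $q_i/2\le k<q_{i+1}/2$, in which $|k\omega-kp_i/q_i|<1/(2q_i)$.

- If $k=jq_i$, then $\|k\omega\|\ge j/(2q_{i+1})$. These terms contribute at most $3q_{i+1}/q_i^2$.
- Otherwise, $\|k\omega\|\ge\frac12\|kp_i/q_i\|$. Over a block of at most $q_i$ consecutive integers, the corresponding values of $1/\|k\omega\|$ sum to at most $4q_i(1+\log q_i)$. In block number $j\ge0$ we have $k\ge(j+\frac12)q_i$. These terms contribute at most $20(1+\log q_i)/q_i$.

The claim now follows from (14).

Put $\hat y(0)=0$ and $\hat y(k)=\hat g(k)/(\exp(2\pi\mathrm ik\omega)-1)$ for $k\neq0$. The denominator has modulus between $4\|k\omega\|$ and $2\pi\|k\omega\|$. The Fourier series therefore converges absolutely, to a real continuous solution of (13). For $k=q_{i_l}$ we have $\|k\omega\|<2^l/k^2$, so that $|\hat y(k)|\ge2^{-l}/(2\pi^3)$.

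In computing $E_N(y)$, we may restrict to step functions with $|\sigma|\le\|y\|_\infty$. These satisfy $|\hat\sigma(k)|\le N\|y\|_\infty/k$. Since $\|y-\sigma\|_{L^1}\ge|\hat y(k)-\hat\sigma(k)|$, we obtain for $N_l\le N<N_{l+1}$

$$E_N(y)\ge\frac{2^{-l}}{2\pi^3}-4^{-l}\|y\|_\infty .$$

As $\varepsilon_N\le4^{-l}$ in this range, the lemma follows. □

**Theorem 5.1** *There is a fixed acyclic network, with at most two paths per pair and a distinguished path $p$, that has the following property. For every sequence of positive numbers $\varepsilon_N\to0$, there are constant demands and nondecreasing affine delays for which every equilibrium $h$ satisfies $E_N(h_p)/\varepsilon_N\to\infty$.*

**Proof** By Lemma 2.1, it suffices to give a design whose network does not depend on the sequence.

(i) *A piecewise affine inflow.* Take two reference designs with $n=36$ and $d_j=\pm\delta(j-35/2)$, one for each sign, where $\delta=2d/35$. Summing (8) gives $f(\xi)=\pm36\delta(\xi-\frac12)$.

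In each design, the spare carrier leaves the hub as the stream

$$\tfrac1{36}Mz=\tfrac1{36}\big(\xi-\tfrac12F(\xi),\ \xi+\tfrac23F(\xi)\big)^T.$$

Send it through a new main link of slope $3/4$, used by no other pair. Its exit time is $7\xi/144$, so its exit rate is $\frac47(1+\frac23f(\xi))$.

Multiply all periods and offsets by $72/7$, so that this exit flow lasts for time $1/2$. Its rate at time $t$ is then $\frac47\pm\epsilon(t-\frac14)$, where $\epsilon=192\delta/7$. Send both spare carriers on to a new main link $a$, delaying the one with the minus sign by $1/2$. Their total entry rate into $a$ is $\frac47+\epsilon g(t)$ on $[0,1]$.

Links further downstream have no effect on the cells. By Theorem 3.1, this inflow therefore occurs in every equilibrium.

(ii) *The rotation.* Add a main link $b$, with a filler of rate $4/7$ on $[0,1]$, and give $a$ and $b$ slope $1$. Take $\omega$ and $y$ from Lemma 5.1, and let $m>\epsilon\|y\|_\infty$. Add three pairs of rate $2m$, each with the routes $(a)$ and $(b)$, and with access offsets given by the following table.

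| pair | period | reaches $a$ at | reaches $b$ at |
|---|---|---|---|
| 0 | $[0,1]$ | $\theta$ | $\theta$ |
| 1 | $[0,1-\omega]$ | $\theta$ | $\theta+\omega$ |
| 2 | $[0,\omega]$ | $\theta+1-\omega$ | $\theta$ |

Together, pairs 1 and 2 choose between entering $a$ at time $t\in[0,1)$ and entering $b$ at time $t+\omega$ modulo $1$.

If both links have the constant inflow $2m+4/7$, the two travel times of each pair differ by a constant. Choose the offsets of the final connectors so that these constants vanish. Let $p$ be the route of pair 0 through $a$.

(iii) *One equilibrium.* Let pair 0 enter $a$ at rate $m+\epsilon y(t)$, and let pairs 1 and 2 enter $a$ at rate $m-\epsilon y(t+\omega)$. By (13), the total inflow of $a$ is $2m+4/7$. That of $b$ is

$$(m-\epsilon y(t))+(m+\epsilon y(t))+\tfrac47=2m+\tfrac47.$$

This defines an equilibrium $h^*$ in which each of the three pairs has equal travel times, and positive flows, on its two routes.

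(iv) *All equilibria.* Let $h$ be any equilibrium. Let $V_a$ and $V_b$ be the cumulative inflows of $a$ and $b$ under $h$, minus those under $h^*$. By (3),

$$\langle S(h)-S(h^*),h-h^*\rangle=\int_0^1(V_aV_a'+V_bV_b')\,dt=\tfrac12\big(V_a(1)^2+V_b(1)^2\big)\ge0.$$

Since $\langle S(h^*),h-h^*\rangle=0$, it follows that $\langle S(h),h^*-h\rangle\le0$. As $h$ uses only routes that are shortest for $S(h)$, so does $h^*$. But $h^*$ uses every route at all times. Hence both routes of each pair have equal travel times under $h$ as well. By continuity,

$$V_a(t)=V_b(t)=V_b(t+\omega\bmod1),\qquad0\le t<1.$$

The orbit of $0$ under the rotation is dense, and $V_b(0)=0$. Therefore $V_a=V_b=0$.

Put $v=h_p-h_p^*$. Since $V_a=0$, pairs 1 and 2 change their inflow into $a$ at time $t$ by $-v(t)$. They thus change their inflow into $b$ at time $t+\omega\bmod 1$ by $v(t)$. Since $V_b=0$, we get $v(t+\omega\bmod1)=v(t)$ a.e. As $\omega$ is irrational, $\hat v(k)=0$ for all $k\ne0$.

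It follows that $h_p-\epsilon y$ is constant, and $E_N(h_p)=\epsilon E_N(y)$. Lemma 5.1 gives the conclusion. □

**Corollary 5.1** *Let $\mathcal B$ be a Banach space compactly embedded in $L^1[0,1]$. On the network of Theorem 5.1 there is an instance that has no equilibrium with all its path flows in $\mathcal B$.*

**Proof** Let $\rho_N$ be the supremum of $E_N$ over the unit ball of $\mathcal B$. By compactness, $\rho_N\to0$. Every element of $\mathcal B$ satisfies $E_N=O(\rho_N)$. Apply Theorem 5.1 with $\varepsilon_N=\rho_N+1/N$. □

Theorem 5.1 concerns path flows only: the total inflows of $a$ and $b$ are constant. For travel times, our lower bound is that of Theorem 4.1.

## 6 The point queue model

In the point queue model [2] [9] [13], link $a$ has a capacity $\nu_a$ and a transit time $\beta_a$. Vehicles join a FIFO queue served at rate $\nu_a$. A vehicle that enters at time $t$ and finds a queue of length $k$ leaves at time $t+k/\nu_a+\beta_a$. Equilibria are defined as in Definition 1.1.

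**Corollary 6.1** *The conclusions of Corollary 3.1, Theorem 5.1 and Corollary 5.1 hold in the point queue model, with constant capacities and with several OD pairs having constant demands on $[0,1]$. For each $s\in(0,1)$, there is also such an instance with rational data whose equilibrium is unique and satisfies the lower bounds of Theorem 4.1 on the path flow and the travel time.*

**Proof** Start from any of the unperturbed instances above. By the proof of Lemma 2.1, every user experiences $\tau_a(t)=t+\beta_a+\alpha_aU_a(t)$, for every feasible flow. Moreover, each link of positive slope is the only path between its end nodes.

Keep all transit times, and give each link of positive slope the capacity $1/\alpha_a$. For each such link, add a background pair that crosses a private link, of the same capacity and zero transit time, and then crosses $a$. With a large enough demand, this pair enters $a$ at rate exactly $1/\alpha_a$, from time $0$ until all original users have left. Throughout that period, the queue on $a$ equals the cumulative inflow $U_a(t)$ of original users. Their exit times are therefore unchanged.

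Give each link of slope zero a capacity equal to the total original demand. The rate of an original path flow never increases along its path, since $\tau_a'\ge1$. No queue forms on these links.

The background pairs have no choice of path, and the original pairs have the same travel times as before for every feasible flow. The equilibria of the original pairs are thus the same in both models. □
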